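\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\LIM}{LIM}

\title{Dictatorship Is Ex-ante Optimal:\\
Egalitarian Facility Location in Sufficiently Large Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized mechanisms that place one facility for $n$ strategic agents in $\R^d$ and are strategyproof in expectation. Their \emph{ex-ante} egalitarian cost is the largest expected distance from an agent to the facility. A dictator approximates this objective within a factor of $2$. Barak and Talgam-Cohen beat this factor on the line and in the plane, and proved a lower bound of $2-O(1/\sqrt d)$. We prove that there is an absolute constant $d_0$, which is very large, such that the following hold in every fixed dimension $d\ge d_0$.
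\begin{enumerate}
\item \textbf{An exact ex-ante bound.} The best ex-ante approximation ratio tends to $2$ as $n\to\infty$. Hence, in the worst case over all $n$, a dictator is exactly optimal. The same follows for the ex-post objective, the expected maximum distance.
\item \textbf{Rigidity.} For $\varepsilon\in(0,1]$ and $n$ sufficiently large, an ex-ante ratio of at most $2+\varepsilon$ forces the mechanism to nearly ignore some lone dissenter. On some profile with $n-1$ agents at the origin and one at $x\ne0$, the facility has expected distance $O(\sqrt\varepsilon)\norm{x}$ from the origin.
\end{enumerate}
\end{abstract}

\section{Introduction}

In facility location mechanism design, agents report points of $\R^d$ and a mechanism chooses, without payments, where to open a facility. Every agent wants the facility close to her, and no agent should be able to lower her expected distance by lying. The egalitarian goal is to protect the worst-off agent. Opening the facility at the report of a fixed agent, the \emph{dictator}, approximates this goal within a factor of $2$~\cite{AFPT}. On the line, randomization improves the factor to $3/2$~\cite{PT}.

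\paragraph{The ex-ante objective.}
The factor $3/2$ refers to the \emph{ex-post} cost, the expectation of the maximum distance. Barak and Talgam-Cohen~\cite{BT} proposed the more lenient \emph{ex-ante} cost, the maximum of the expected distances. They obtained ex-ante ratios of $1$ in $\R$ and $1.598$ in $\R^2$, both impossible ex post. They also proved a lower bound of $2-O(1/\sqrt d)$ for both objectives. That bound is below $2$ for every $d$, so it leaves the following question open.

\begin{question}\label{q:main}
Is there, in every fixed dimension $d$, a mechanism that is strategyproof in expectation and has ex-ante ratio at most $2-\varepsilon_d$ for all $n$, where $\varepsilon_d>0$?
\end{question}

The sharpest published ex-post bound~\cite{HI} does not transfer to this objective. Its proof finds an agent with expected cost close to $R$ in a profile contained in the ball of radius $R$ around her. It then fills the boundary of that ball with agents, which adds almost $R$ to the maximum distance in every realization. The farthest agent depends on the realization, so no single agent need suffer this increase. An ex-ante bound of $2$ requires an agent with expected cost close to $R$ in a profile that fits in a ball of radius $R/2$.

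\subsection{Our results}

We answer Question~\ref{q:main} negatively. There is an absolute constant $d_0$ such that, for every $d\ge d_0$, the best ex-ante ratio for $n$ agents tends to $2$ as $n\to\infty$ (Theorem~\ref{thm:main}). This removes the error term from the high-dimensional theorem of~\cite{BT}, for both objectives; see Table~\ref{tab:results}. Letting $n$ grow is necessary, because the centroid mechanism has ratio at most $2-1/n$~\cite{TYZ}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Objective & Dimension & Lower bound & Reference\\
\hline
Ex-post & large $d$ & $2-O(\log d/d)$ & \cite{NPS}\\
Ex-post & large $d$ & $2-e^{-\Theta(\sqrt d)}$ & \cite{HI}\\
Ex-ante and ex-post & $d\ge25$ & $2-O(1/\sqrt d)$ & \cite{BT}\\
Ex-ante and ex-post & $d\ge d_0$ & $2$ (tight) & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Lower bounds under strategyproofness in expectation, with $n$ unbounded.}
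\label{tab:results}
\end{table}

The argument also constrains mechanisms that only come close to the dictator's guarantee. For $d\ge d_0$ and large $n$, such a mechanism must nearly ignore the minority on some profile where all agents but one agree (Theorem~\ref{thm:rigid}). In contrast, the optimal ex-ante mechanism on the line gives a lone dissenter her own location with probability $1/2$~\cite{BT}.

The constant $d_0$ could be computed from the proof, but it is enormous and we do not optimize it. We obtain no rate of convergence in $n$.

\subsection{Further related work}

\paragraph{Egalitarian lower bounds.}
Alon et al.~\cite{AFPT} proved an ex-post bound of $2-o(1)$ on trees. In $\R^d$, an early bound of $1.118$~\cite{BGS} was raised to $1+\sqrt{d/(2(d+1))}$ by Gomes et al.~\cite{GKSS}, and then to the bounds in Table~\ref{tab:results}. The warm-up argument of Hastings and Ivkov~\cite{HI} bounds the expected cost of one agent, so it also applies ex ante. They remark that reusing directions improves it to $2-O(1/d)$. They further ask whether the ex-post ratio is $2-o_n(1)$ for every $d\ge2$. Theorem~\ref{thm:main} implies that it is for $d\ge d_0$.

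\paragraph{Origins of the techniques.}
Moving agents one by one out of a cluster cannot lower the expected cost at the cluster. This observation underlies~\cite{AFPT,GKSS,BT,HI,NPS}, and it is our only use of strategyproofness. From~\cite{BT} we take regular simplices in orthogonal subspaces, the second-order expansion of distances, and an enclosing ball centered halfway to the worst-off agent; related constructions appear in~\cite{HI,NPS}. Geometrically growing scales appear in~\cite{HI}. Our key estimate uses the fact that $k$ orthogonal moves of length $1/\sqrt k$ have total length $\sqrt k$. The same fact drives the hypercube lower bound for convex body chasing of Friedman and Linial~\cite{FL}.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} describes the argument informally. Sections~\ref{sec:lb} and~\ref{sec:rigid} prove the two theorems, and Section~\ref{sec:disc} lists open problems. Two elementary calculations are in Appendix~\ref{app}.

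\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.}
All norms are Euclidean. An $n$-agent mechanism maps a profile $P=(p_1,\dots,p_n)\in(\R^d)^n$ to a random point $Y_P\in\R^d$. Write $D_P(z):=\E\norm{Y_P-z}$. The mechanism is \emph{strategyproof in expectation}, or simply \emph{strategyproof}, if $D_P(p_i)\le D_{P'}(p_i)$ whenever $P'$ differs from $P$ only in the report of agent $i$.

Let $\OPT(P)$ be the radius of the smallest ball containing $P$. The mechanism has \emph{ex-ante ratio} at most $\alpha$ if $\max_iD_P(p_i)\le\alpha\,\OPT(P)$ for all $P$. The \emph{ex-post ratio} is defined with $\E\max_i\norm{Y_P-p_i}$ on the left, and is at least the ex-ante ratio.

Applying a uniformly random permutation to the reports preserves strategyproofness and any bound on the ex-ante ratio. We therefore assume that mechanisms are anonymous, and treat profiles as multisets.

\paragraph{Three standard facts.}
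First, $p$ lies in the ball with diameter $[0,x]$ if and only if $\norm p^2\le\ip px$. Second, if $H>0$ and $H\ge2\theta$, then
\begin{equation}\label{eq:sqrt}
\sqrt H-\frac{\theta}{\sqrt H}-\frac{2\theta^2}{H^{3/2}}\ \le\ \sqrt{H-2\theta}\ \le\ \sqrt H-\frac{\theta}{\sqrt H}.
\end{equation}
Indeed, for $z\ge-1$ we have $\sqrt{1+z}=1+\frac z2-\frac12(\sqrt{1+z}-1)^2$ and $|\sqrt{1+z}-1|\le|z|$. Third, there is a \emph{Banach limit}: a linear functional $\LIM$ on bounded real sequences that lies between $\liminf$ and $\limsup$ and is invariant under shifting the sequence~\cite[Section III.7]{Con}. It ignores any finite number of terms.

\section{Technical overview}\label{sec:overview}

Our profiles have almost all agents at the origin and lie in a ball with diameter $[0,x]$, whose \emph{pole} $x$ is occupied. A ratio below $2$ requires the agent at the pole to pay less than $\norm x$. The mechanism must therefore pull the facility toward $x$. This pull may be arbitrarily weak, so any fixed additive error would hide it. Our estimates instead have errors proportional to the mechanism's own deviation from the origin.

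\paragraph{Large clusters see only the support.}
We add clusters in succession, each much smaller than the previous ones. In the limit, the cost at an old cluster depends only on the \emph{set} of locations added after it, and is monotone in that set. This lets us compare profiles with different histories.

\paragraph{A pole that keeps turning.}
The profile grows forever and doubles in scale every $k$ steps. The direction of the pole has a small component along a fixed axis $e$. The rest of the direction is encoded by a word, of which one letter is resampled at each step. The support for a word contains the previous supports for all neighboring words.

\paragraph{Probes and guards.}
Suppose the facility follows the word with strength $\mu$. Old clusters, called \emph{probes}, feel a single letter with strength about $\mu/\sqrt k$. Since the next support includes every choice of that letter, their average cost rises by this amount at each step. The total rise during one doubling is about $\sqrt k\,\mu$, which is unsustainable for large $k$. The mechanism could still pull along $e$. To prevent this we add \emph{guards}, whose $e$-coordinates are much larger than that of the pole. An increasing pull along $e$ that helped the pole would lower the guards' costs, contradicting monotonicity.

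\section{Lower bound of $2$ for $\R^d$ with $d\ge d_0$}\label{sec:lb}

\begin{thm}\label{thm:main}
There is an absolute constant $d_0$ with the following property. For every $d\ge d_0$, every $\varepsilon>0$ and all sufficiently large $n$, every strategyproof $n$-agent mechanism in $\R^d$ has ex-ante ratio greater than $2-\varepsilon$. Consequently, for $d\ge d_0$, the best ratio achievable simultaneously for all $n$ is exactly $2$, both ex ante and ex post.
\end{thm}

Fix $\alpha<\infty$, an infinite set $\mathcal N$ of positive integers, and for each $n\in\mathcal N$ a strategyproof $n$-agent mechanism with ex-ante ratio at most $\alpha$. Put
\[
\delta:=\alpha/2-1,\qquad \delta_+:=\max\{\delta,0\}.
\]
Our goal is to show that $\delta\ge0$.

\subsection{Limit profiles}

Let $\sigma=(p_1,\dots,p_h)$ be a finite list of points, with repetitions allowed. For positive integers $n_1,\dots,n_h$ and $n\in\mathcal N$ with $n>\sum_in_i$, let $P(n;n_1,\dots,n_h)$ place $n_i$ agents at $p_i$ for each $i$, and all remaining agents at the origin. For a continuous function $\varphi$ on $\R^d$ of at most linear growth, define
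\[
\EE_\sigma[\varphi(y)]:=\LIM_{n_h}\cdots\LIM_{n_1}\ \LIM_{n\in\mathcal N}\ \E\,\varphi\bigl(Y_{P(n;n_1,\dots,n_h)}\bigr),
\qquad D_\sigma(z):=\EE_\sigma\norm{y-z}.
\]
The limit in $n$ is taken first, then the limit in $n_1$, and so on. The origin is occupied in these profiles, so $\E\norm{Y_P}\le\alpha\max_i\norm{p_i}$ and all the sequences are bounded. The functional $\EE_\sigma$ is linear, preserves pointwise inequalities, and maps $1$ to $1$. We write $\sigma\tau$ for the concatenation of two lists.

\begin{lem}[Support monotonicity]\label{lem:limit}
Let $\sigma$ be a list.
\begin{enumerate}
\item[(i)] If $x\in\sigma$ and $\sigma$ lies in the ball with diameter $[0,x]$, then $D_\sigma(x)$ and $D_\sigma(0)$ are at most $(1+\delta)\norm x$.
\item[(ii)] Let $z\in\sigma$, and let $\tau,\tau'$ be possibly empty lists such that every point of $\tau$ occurs in $\tau'$. Then $D_{\sigma\tau}(z)\le D_{\sigma\tau'}(z)$. In particular, equality holds if $\tau$ and $\tau'$ have the same set of points.
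\end{enumerate}
\end{lem}

\begin{proof}
For (i), each profile in the definition has agents at $0$ and $x$, and has $\OPT\le\norm x/2$.

For (ii), let $z=p_i$. Given a finite multiset $\lambda$, form $P(n;n_1,\dots,n_h;\lambda)$ by relocating $|\lambda|$ further agents from the origin to the points of $\lambda$. Let
\[
g(\lambda):=\LIM_{n_h}\cdots\LIM_{n_1}\LIM_{n\in\mathcal N}D_{P(n;n_1,\dots,n_h;\lambda)}(z).
\]
An agent at $z$ gains nothing by reporting a point $u$. Hence
\[
D_{P(n;\dots,n_i+1,\dots;\lambda)}(z)\le D_{P(n;\dots,n_i,\dots;\lambda+u)}(z),
\]
where $\lambda+u$ is $\lambda$ with one more copy of $u$. Shift invariance in $n_i$ gives $g(\lambda)\le g(\lambda+u)$.

Now $D_{\sigma\tau}(z)$ is an iterated Banach limit of $g$ over the multiplicities of the entries of $\tau$. The function $g$ is bounded and nondecreasing in these multiplicities, so each limit is a supremum. Thus $D_{\sigma\tau}(z)$ is the supremum of $g(\lambda)$ over all multisets $\lambda$ of points of $\tau$, and (ii) follows.
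\end{proof}

\subsection{Instance construction}

Fix the numbers
\[
a=\tfrac1{100},\qquad r=\tfrac{a^2}{10},\qquad q=1+\tfrac2{a^2},\qquad m=16 .
\]
Let $k\ge2$ be an integer, to be chosen at the end as a large absolute constant. Put $N=mk$ and $d_0=1+(q-1)N$, and assume $d\ge d_0$. From now on, all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $k$, $d$, $\alpha$ or the mechanisms.

\paragraph{Words.}
Choose a unit vector $e$ and mutually orthogonal $(q-1)$-dimensional subspaces $V_0,\dots,V_{N-1}$ of $e^\perp$. In $V_i$ choose a regular simplex of unit vectors $s_{i,c}$, $c\in[q]$. Thus $\sum_cs_{i,c}=0$, and $\ip{s_{i,c}}{s_{i,c'}}=-1/(q-1)$ for $c\ne c'$. Split the positions $0,\dots,N-1$ into consecutive blocks $I_1,\dots,I_m$ of size $k$. For a word $w\in[q]^N$, define the orthonormal vectors
\[
u_l(w):=\frac1{\sqrt k}\sum_{i\in I_l}s_{i,w_i},\qquad l\in[m].
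\]

\paragraph{Poles, guards and probes.}
The \emph{pole} of $w$ is the unit vector $x(w)$, and its \emph{guards} are the points $p_J(w)$ for $J\subset[m]$ with $|J|=m-2$:
\[
x(w):=ae+\sqrt{\frac{1-a^2}{m}}\sum_{l=1}^mu_l(w),
\qquad
p_J(w):=\frac14\Bigl(e+\frac1{\sqrt m}\sum_{l\in J}u_l(w)\Bigr).
\]
For signs $\beta,\gamma\in\{\pm1\}$, a position $i\in I_l$ and a letter $c\in[q]$, define the \emph{probe}
\begin{equation}\label{eq:probe}
z^{\beta,\gamma}(w,i,c):=\frac a2e+\gamma r\Bigl(u_l(w)-\frac{s_{i,w_i}}{\sqrt k}\Bigr)+\beta r\,s_{i,c}.
\end{equation}
This point does not depend on $w_i$. All probes have the same norm $\nu:=\sqrt{a^2/4+r^2(2-1/k)}$. Let $X(w)$ be the finite set consisting of the pole of $w$, the guards of $w$, and all probes of \emph{all} words.

\paragraph{Supports.}
Let $\Delta$ denote Hamming distance. For an integer $t\ge0$, put $R_t:=2^{t/k}$ and
\[
K(w,t):=\bigcup\bigl\{R_{t'}X(w')\ :\ 0\le t'\le t,\ \ \Delta(w,w')\le t-t'\bigr\}.
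\]
By the triangle inequality,
\begin{equation}\label{eq:nested}
K(w',t)\subseteq K(w,t+1)\qquad\text{whenever }\Delta(w,w')\le1 .
\end{equation}

\begin{lem}[Enclosing ball]\label{lem:ball}
The set $K(w,t)$ contains $R_tx(w)$ and lies in the ball with diameter $[0,R_tx(w)]$.
\end{lem}

The proof is in Appendix~\ref{app:ball}.

\paragraph{The random walk.}
Let $w^0$ be a uniform word. Obtain $w^t$ from $w^{t-1}$ by resampling the letter in position $t\bmod N$, uniformly and independently. Let $\sigma_t$ be the concatenation of $K(w^0,0),\dots,K(w^t,t)$, each listed in lexicographic order. By~\eqref{eq:nested}, these sets are nested. For a function $\varphi$ that may depend on $w^t$, define
\[
\EE_t[\varphi(y)]:=\E\,\EE_{\sigma_t}[\varphi(y/R_t)],
\]
where $\E$ is the expectation over the walk. Under $\EE_t$, the variable $y$ is the facility location in units of the current diameter.

\subsection{Measuring the deviation from the origin}

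Define
\[
\Lambda=\Lambda(y):=\sqrt{1+\norm y^2},\qquad
\tilde y:=\frac y\Lambda,\qquad
\chi(y):=\frac{\norm y^2}{\Lambda},\qquad
\psi_z(y):=\norm{y-z}-\norm z .
\]
The last quantity is the change in cost at $z$ when the facility moves from the origin to $y$. The following estimates are proved in Appendix~\ref{app:point}.

\begin{lem}[Pointwise estimates]\label{lem:point}
For every $y$, every $z\ne0$ and every unit vector $x$,
\begin{gather}
-\chi(y)\ \le\ \psi_z(y)+\frac{\ip z{\tilde y}}{\norm z}\ \le\ \Bigl(3+\frac1{2\norm z}\Bigr)\chi(y),\label{eq:lin}\\
\psi_x(y)\ \ge\ \frac{\chi(y)}2-\ip x{\tilde y}-\frac{2\ip xy^2}{\Lambda^3}.\label{eq:quad}
\end{gather}
\end{lem}

We track the spread of the facility, its pull along $e$, and two moments along each block:
\[
S_t:=\EE_t[\chi(y)],\quad
b_t:=\EE_t\ip e{\tilde y},\quad
\mu_{t,l}:=\EE_t\ip{u_l(w^t)}{\tilde y},\quad
Q_{t,l}:=\EE_t\Bigl[\frac{\ip{u_l(w^t)}y^2}{\Lambda^3}\Bigr].
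\]
Let
\[
F_t:=\sum_{l=1}^m\bigl(|\mu_{t,l}|+Q_{t,l}\bigr),\qquad Z_t:=S_t+|b_t|+F_t .
\]
Here $F_t$ measures how much the facility follows the word, and $Z_t$ is the total deviation. Lemmas~\ref{lem:limit}(i) and~\ref{lem:ball} give $S_t\le\EE_t\norm y\le1+\delta$. Also $|b_t|$, $|\mu_{t,l}|$ and $Q_{t,l}$ are at most $1$. Hence the sequence $Z_t$ is bounded.

\begin{lem}[Pole and guard inequalities]\label{lem:two}
For every $t\ge0$,
\begin{align}
S_t/3&\le\delta+ab_t+4F_t,\label{eq:pole}\\
b_{t+k}&\le b_t/2+S_t+10S_{t+k}+F_t+F_{t+k}.\label{eq:guard}
\end{align}
\end{lem}

\begin{proof}
Let $x=x(w^t)$. Lemmas~\ref{lem:limit}(i) and~\ref{lem:ball} give $\EE_t[\psi_x]\le\delta$. By Cauchy--Schwarz,
$\ip xy^2\le2a^2\norm y^2+2\sum_l\ip{u_l(w^t)}y^2$.
Since $\norm y^2/\Lambda^3\le\chi(y)$, inequality~\eqref{eq:quad} yields
\[
\delta\ge\bigl(\tfrac12-4a^2\bigr)S_t-ab_t-\sum_l|\mu_{t,l}|-4\sum_lQ_{t,l}.
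\]
This implies~\eqref{eq:pole}.

The positions resampled at times $t+1,\dots,t+k$ meet at most two blocks. Fix a set $J$ of $m-2$ other blocks, and let $p=p_J(w^t)=p_J(w^{t+k})$. The point $R_tp$ occurs in $\sigma_t$, so Lemma~\ref{lem:limit}(ii) gives $D_{\sigma_t}(R_tp)\le D_{\sigma_{t+k}}(R_tp)$. As $R_{t+k}=2R_t$, it follows that
\[
\EE_t[\psi_p]\le2\,\EE_{t+k}[\psi_{p/2}].
\]
The number $\omega:=4\norm p$ is a constant in $[1,\sqrt2]$, and $\norm{p/2}\ge1/8$. Applying~\eqref{eq:lin} to both sides gives
\[
-\frac{b_t+F_t}{\omega}-S_t\ \le\ -\frac{2(b_{t+k}-F_{t+k})}{\omega}+14S_{t+k}.
\]
Multiply by $\omega/2$ and use $7\sqrt2<10$ to obtain~\eqref{eq:guard}.
\end{proof}

\subsection{The facility cannot follow the word}

Divide time into windows $W_j:=\{jk,\dots,jk+k-1\}$. For a sequence $(f_t)$, let $\overline f_j$ be its average over $W_j$.

\begin{lem}[Probe inequality]\label{lem:probe}
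For every $j\ge m+1$,
\[
\overline F_j=O(k^{-1/4})\cdot\bigl(\overline Z_{j-1}+\overline Z_j+\overline Z_{j+1}\bigr).
\]
\end{lem}

\begin{proof}
Write $\Sigma:=\overline Z_{j-1}+\overline Z_j+\overline Z_{j+1}$ and $t_0:=(j-1-m)k$. We consider only times $t\in W_{j-1}\cup W_j\cup W_{j+1}$. For these, $N\le t-t_0<N+3k$. Therefore $w^t$ is uniform and independent of $w^0,\dots,w^{t_0}$, and $\kappa_t:=R_{t_0}/R_t$ lies in $[2^{-m-3},2^{-m}]$.

Fix a block $l$ and signs $\beta,\gamma$, and write $z(w,i,c)$ for the probe~\eqref{eq:probe}. Draw $i\in I_l$ and $c\in[q]$ uniformly, independently of each other and of the walk. Define
\[
A_t:=\frac{\E\,D_{\sigma_t}\bigl(R_{t_0}z(w^t,i,c)\bigr)}{R_{t_0}}-\nu,
\qquad
B_t:=\frac{\E\,D_{\sigma_t}\bigl(R_{t_0}z(w^t,i,w^t_i)\bigr)}{R_{t_0}}-\nu .
\]
The first quantity uses a random letter and the second uses the current letter. Equivalently,
\begin{equation}\label{eq:AB}
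\kappa_tA_t=\EE_t\bigl[\E_{i,c}\,\psi_{\kappa_tz(w^t,i,c)}\bigr],
\qquad
\kappa_tB_t=\EE_t\bigl[\E_{i}\,\psi_{\kappa_tz(w^t,i,w^t_i)}\bigr].
\end{equation}

\paragraph{Step 1: $A_{t+1}\ge\max\{A_t,B_t\}$.}
Condition on $w^0,\dots,w^{t_0}$. For a probe $z$, put
\[
G(w,t,z):=D_{\sigma_{t_0}K(w,t)}(R_{t_0}z).
\]
The point $R_{t_0}z$ occurs in $\sigma_{t_0}$, and the part of $\sigma_t$ after $\sigma_{t_0}$ has point set $K(w^t,t)$. By Lemma~\ref{lem:limit}(ii), $D_{\sigma_t}(R_{t_0}z)=G(w^t,t,z)$, whatever the intermediate words were.

Let $w'$ be $w$ with its $i$-th letter replaced by $c$. Then $z(w,i,c)=z(w',i,w'_i)$. By~\eqref{eq:nested} and Lemma~\ref{lem:limit}(ii),
\[
G\bigl(w,t+1,z(w,i,c)\bigr)\ \ge\ \max\Bigl\{G\bigl(w,t,z(w,i,c)\bigr),\ G\bigl(w',t,z(w',i,w'_i)\bigr)\Bigr\}.
\]
If $(w,i,c)$ is uniform, so is $(w',i)$. Each of $w^t$ and $w^{t+1}$ is uniform under our conditioning, so averaging proves the claim.

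\paragraph{Step 2: $A_t$ grows by $O(\Sigma)$ during $W_j$.}
We have $\E_{i,c}\,z(w,i,c)=\frac a2e+\gamma r(1-\frac1k)u_l(w)$. Every scaled probe in~\eqref{eq:AB} has the same norm $\kappa_t\nu=\Theta(1)$. Hence~\eqref{eq:lin} gives $|A_t|=O(|b_t|+|\mu_{t,l}|+S_t)=O(Z_t)$. By Step~1, $A_t$ is nondecreasing on the three windows. Its increments $\eta_t^{\beta,\gamma}:=A_{t+1}-A_t$ are therefore nonnegative and satisfy
\begin{equation}\label{eq:tele}
\sum_{t\in W_j}\eta^{\beta,\gamma}_t=A_{(j+1)k}-A_{jk}\le\overline A_{j+1}-\overline A_{j-1}=O(\Sigma).
\end{equation}

\paragraph{Step 3: expanding $B_t-A_t$.}
Fix $t\in W_j$, a word $w=w^t$ and a point $y$. Write $\kappa=\kappa_t$ and $\xi=\ip{u_l(w)}y$. Then $\norm{y-\kappa z(w,i,c)}^2=H_\gamma-2\theta_{i,c}$, where
\begin{align*}
H_\gamma&:=\kappa^2\nu^2+\norm y^2-\kappa a\ip ey-2\gamma\kappa r\xi
=\bigl\lVert y-\kappa\bigl(\tfrac a2e+\gamma ru_l(w)\bigr)\bigr\rVert^2+\kappa^2r^2\bigl(1-\tfrac1k\bigr),\\
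\theta_{i,c}&:=\kappa r\Bigl(\beta\ip{s_{i,c}}y-\frac{\gamma}{\sqrt k}\ip{s_{i,w_i}}y\Bigr).
\end{align*}
The second formula for $H_\gamma$ shows that $\kappa^2r^2/2\le H_\gamma\le3\Lambda^2$, and that $H_\gamma\ge\norm y^2/4$ when $\norm y\ge2$. Thus $H_\gamma=\Theta(\Lambda^2)$.

Let $y_{V_i}$ be the projection of $y$ onto $V_i$. For every $c$ we have $|\theta_{i,c}|\le\norm{y_{V_i}}$, and orthogonality gives $\E_i\norm{y_{V_i}}^2\le\norm y^2/k$. So the error term in~\eqref{eq:sqrt} averages to $O(\chi(y)/k)$, both for uniform $c$ and for $c=w_i$. For the linear term, $\sum_cs_{i,c}=0$ gives
\[
\E_i\,\theta_{i,w_i}-\E_{i,c}\,\theta_{i,c}=\beta\kappa r\,\xi/\sqrt k .
\]
Substituting into~\eqref{eq:AB}, we get
\[
B_t-A_t=-\frac{\beta r}{\sqrt k}\,T_t^\gamma+O\Bigl(\frac{S_t}k\Bigr),
\qquad\text{where}\quad T^\gamma_t:=\EE_t\Bigl[\frac{\xi}{\sqrt{H_\gamma}}\Bigr].
\]
By Step~1, the left side is at most $\eta_t^{\beta,\gamma}$. This holds for both signs $\beta$, and $T_t^\gamma$ does not depend on $\beta$. Hence
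\[
|T_t^\gamma|\le\frac{\sqrt k}{r}\bigl(\eta_t^{+,\gamma}+\eta_t^{-,\gamma}\bigr)+O\Bigl(\frac{S_t}{\sqrt k}\Bigr).
\]
Averaging over the $k$ times in $W_j$ and using~\eqref{eq:tele},
\begin{equation}\label{eq:T}
\frac1k\sum_{t\in W_j}|T_t^\gamma|=O(k^{-1/2}\Sigma)\qquad\text{for }\gamma=\pm1 .
\end{equation}

\paragraph{Step 4: recovering the two moments.}
Since $H_--H_+=4\kappa r\xi$,
\[
\frac\xi{\sqrt{H_+}}-\frac\xi{\sqrt{H_-}}
=\frac{4\kappa r\,\xi^2}{\sqrt{H_+H_-}\,\bigl(\sqrt{H_+}+\sqrt{H_-}\bigr)}
=\Omega\Bigl(\frac{\xi^2}{\Lambda^3}\Bigr).
\]
Therefore $Q_{t,l}=O(|T_t^+|+|T_t^-|)$. Next, $|\kappa^2\nu^2\Lambda^2-H_+|=O(\norm y+\norm y^2)=O(\norm y\Lambda)$, so
\[
\Bigl|\frac{\kappa\nu\,\xi}{\sqrt{H_+}}-\frac\xi\Lambda\Bigr|
=\frac{|\xi|\cdot|\kappa^2\nu^2\Lambda^2-H_+|}{\Lambda\sqrt{H_+}\,\bigl(\kappa\nu\Lambda+\sqrt{H_+}\bigr)}
=O\Bigl(\frac{|\xi|\,\norm y}{\Lambda^2}\Bigr).
\]
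By the AM--GM inequality, $|\xi|\norm y/\Lambda^2\le k^{1/4}\xi^2/\Lambda^3+k^{-1/4}\chi(y)$. Applying $\EE_t$ gives
\[
|\mu_{t,l}|=O\bigl(|T_t^+|+k^{1/4}Q_{t,l}+k^{-1/4}S_t\bigr).
\]
By~\eqref{eq:T}, the average of $Q_{t,l}$ over $W_j$ is $O(k^{-1/2}\Sigma)$, and that of $|\mu_{t,l}|$ is $O(k^{-1/4}\Sigma)$. Summing over the $m=16$ blocks completes the proof.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

Let $S^*,b^*,F^*,Z^*$ be the upper limits, as $j\to\infty$, of the averages over $W_j$ of $S_t,|b_t|,F_t,Z_t$, respectively. They are finite because $Z_t$ is bounded.

\begin{lem}\label{lem:close}
If $k$ is a sufficiently large absolute constant, then $Z^*=O(\delta_+)$.
\end{lem}

\begin{proof}
Since $S_t\ge0$, inequality~\eqref{eq:pole} gives $b_t\ge-(\delta_++4F_t)/a$. Hence $|b_t|\le b_t+O(\delta_++F_t)$. Combine this bound at time $t+k$ with~\eqref{eq:guard}, average over a window, and take upper limits. This yields
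\[
b^*\le\tfrac12b^*+11S^*+O(\delta_++F^*).
\]
Inequality~\eqref{eq:pole} also gives
\[
S^*\le3ab^*+O(\delta_++F^*).
\]
As $\frac12+33a=0.83<1$, both $b^*$ and $S^*$ are $O(\delta_++F^*)$. By Lemma~\ref{lem:probe}, $F^*=O(k^{-1/4})Z^*$. Thus, for an absolute constant $C_0$,
\[
Z^*\le S^*+b^*+F^*\le C_0\delta_++C_0k^{-1/4}Z^* .
\]
For $k\ge(2C_0)^4$ we conclude that $Z^*\le2C_0\delta_+$.
\end{proof}

We fix such a $k$, which also fixes $d_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the first statement fails for some $d\ge d_0$ and $\varepsilon>0$. Then there is an infinite set $\mathcal N$, with mechanisms as above, for $\alpha=2-\varepsilon$. Here $\delta=-\varepsilon/2$, so Lemma~\ref{lem:close} gives $Z^*=0$. But~\eqref{eq:pole} gives $\varepsilon/2\le ab_t+4F_t\le4Z_t$ for every $t$, so $Z^*\ge\varepsilon/8$. This is a contradiction.

The second statement follows because the ex-post ratio is at least the ex-ante ratio, and a dictator has ex-post ratio at most $2$.
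\end{proof}

The proof uses only reports in a $d_0$-dimensional subspace. It therefore also covers the output augmentation model of~\cite{GKSS,NPS}, in which agents lie in $\R^d$ and the facility may lie in a fixed larger Euclidean space, provided $d\ge d_0$.

\section{Rigidity of near-optimal mechanisms}\label{sec:rigid}

\begin{thm}\label{thm:rigid}
There is an absolute constant $C$ such that the following holds for every $d\ge d_0$, every $\varepsilon\in(0,1]$ and all sufficiently large $n$. For every strategyproof $n$-agent mechanism in $\R^d$ with ex-ante ratio at most $2+\varepsilon$, there is a profile $P$ with $n-1$ agents at the origin and one agent at a point $x\ne0$ such that
\[
\E\norm{Y_P}\le C\sqrt\varepsilon\,\norm x .
\]
\end{thm}

\begin{proof}
Suppose the statement fails for a given $C$. Then, for some $d$ and $\varepsilon$ and for all $n$ in an infinite set $\mathcal N$, there is a strategyproof mechanism with ratio at most $\alpha=2+\varepsilon$ that has $\E\norm{Y_P}>C\sqrt\varepsilon\norm x$ on all such profiles. Randomly permuting the reports preserves this property, so Section~\ref{sec:lb} applies, with $\delta=\varepsilon/2$.

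Fix a time $t$ and a realization of the walk. Start from the profile with one agent at $R_tx(w^t)$ and all others at the origin. Every profile in the definition of $\EE_{\sigma_t}$ arises from such a profile by moving agents out of the origin one at a time. By strategyproofness, no move lowers the expected cost at the origin. Hence $\EE_t\norm y\ge C\sqrt\varepsilon$ for all $t$.

On the other hand, Lemma~\ref{lem:close} provides a time $t$ with $S_t=O(\varepsilon)$. We have
$\norm y=\sqrt{\chi(y)\Lambda}\le\chi(y)/\sqrt\varepsilon+\sqrt\varepsilon\,\Lambda$
and $\EE_t[\Lambda]\le1+\EE_t\norm y\le3$. So $\EE_t\norm y=O(\sqrt\varepsilon)$, a contradiction if $C$ is a large enough absolute constant.
\end{proof}

\section{Discussion}\label{sec:disc}

The worst-case advantage of ex-ante evaluation over dictatorship disappears entirely at some finite dimension. The main open problem is to find that dimension.

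It is at least $4$, because the Random Rotated Corner mechanism of~\cite{BT} and its coordinate-wise analysis extend to $\R^3$. If the profile lies in the unit ball, an agent at $p$ pays at most her mean distance to the sphere of radius $\sqrt3$. This mean is $\sqrt3+\norm p^2/(3\sqrt3)<1.93$. Our $d_0$ is large mainly because the probes are tiny relative to the current profile, so a small threshold would probably need a different construction.

A second problem is the dependence on $n$. The Banach limits hide the rate at which the optimal ex-ante ratio approaches $2$, and we do not know whether the gap $1/n$ of the centroid mechanism has the right order.

\appendix
\section{Missing analysis from Section~\ref{sec:lb}}\label{app}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

Taking $t'=t$ and $w'=w$ shows that $R_tx(w)\in K(w,t)$. For the enclosure, let $\Delta=\Delta(w,w')\le t-t'$, so that $R_{t'}/R_t\le2^{-\Delta/k}$. It suffices to prove
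\begin{equation}\label{eq:need}
\ip p{x(w)}\ge2^{-\Delta/k}\norm p^2\qquad\text{for all }p\in X(w').
\end{equation}
We use that an affine function dominates a convex function on an interval if it does so at both endpoints.

\paragraph{The pole.} For $p=x(w')$ we have $\norm p=1$ and
\[
\ip p{x(w)}=a^2+(1-a^2)\Bigl(1-\frac{q}{q-1}\cdot\frac\Delta N\Bigr).
\]
This is affine in $\Delta\in[0,N]$ and equals $1$ at $\Delta=0$. At $\Delta=N$ it is at least $a^2-1/(q-1)=a^2/2\ge2^{-16}=2^{-N/k}$. This gives~\eqref{eq:need}.

\paragraph{The guards.} Let $p=p_J(w')$, and let $h\le\Delta$ count the disagreements between $w$ and $w'$ inside the blocks of $J$. Then $0\le h\le14k$, $4\norm p^2\le1/2$, and
\[
4\ip p{x(w)}=a+\sqrt{1-a^2}\Bigl(\frac78-\frac q{q-1}\cdot\frac hN\Bigr).
\]
This is at least $1/2$ at $h=0$, and at least $a-1/(q-1)\ge2^{-15}$ at $h=14k$. Hence it is at least $\frac12\,2^{-h/k}\ge4\cdot2^{-\Delta/k}\norm p^2$ throughout.

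\paragraph{The probes.} A probe has the form $p=\frac a2e+u$ with $u\perp e$ and $\norm u\le2r$. Therefore
\[
\ip p{x(w)}\ge\frac{a^2}2-2r=\frac{3a^2}{10}\ge\frac{a^2}4+4r^2\ge\norm p^2 .
\]
This proves~\eqref{eq:need} in all cases. \qed

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:point}

Let $\rho:=\psi_z(y)+\ip zy/\norm z$. Cauchy--Schwarz gives $\rho\ge0$, and the triangle inequality gives $\rho\le2\norm y$. The upper bound in~\eqref{eq:sqrt}, with $H=\norm z^2$ and $\theta=\ip zy-\norm y^2/2$, gives $\rho\le\norm y^2/(2\norm z)$. Since $\Lambda\le1+\norm y$,
\[
0\le\Lambda\rho\le\rho+\norm y\rho\le\Bigl(\frac1{2\norm z}+2\Bigr)\norm y^2 .
\]
Moreover, $\norm{y-\tilde y}=\norm y(\Lambda-1)/\Lambda\le\chi(y)$. Together these prove~\eqref{eq:lin}.

For~\eqref{eq:quad}, note that $\norm{y-x}^2=\Lambda^2-2\ip xy$. Apply the lower bound in~\eqref{eq:sqrt} with $H=\Lambda^2$, and use $\Lambda-1=\norm y^2/(\Lambda+1)\ge\chi(y)/2$. \qed

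\end{document}
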